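# One Template Suffices: Universality of Gromov–Wasserstein Transport with a Linear Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport to one template followed by a linear head is usually regarded as a linearization. We prove that for fused Gromov–Wasserstein (FGW) transport it is a universal method. Once mean intensity and overall scale are fixed, every continuous isometry-invariant function on a compact family of lesions is uniformly approximated by a linear readout of the optimal plan to a single template. Up to an affine change of units, it is also approximated by the difference of just two squared FGW distances. One template and a linear head therefore approach the invariant Bayes risk with no generative model. We further show that the expected squared Gromov–Wasserstein distance to a variable template determines the law of any random compact metric measure space of unit diameter. The proofs store a library of prototypes inside one product template, on which the transport objective acts as a dictatorship test. A separate argument gives universality of the unrolled Sinkhorn estimator for clouds with distinct feature vectors.

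**Keywords:** fused Gromov–Wasserstein, learnable template, universal approximation, Fréchet function, partial least squares, dictatorship test

## 1. Introduction

In a Hilbert space, squared distances to templates reveal little. The difference of two is an affine function, and their averages over a population record only its mean and total variance. Template methods for unaligned data are commonly read through this analogy: transport supplies coordinates, and a linear model in those coordinates captures first-order effects.

Faes and Amir Haeri [1] ask for much more. Their RAW-PLS estimator transports each lesion to a single learned template and fits a linear head under a covariance criterion. They argue that it reaches the best invariant predictor when lesions come from a mixture of well-separated tissue atoms. Behind that claim lies a general question. Which responses can one template and a linear head express, and which dependencies can covariance detect?

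We show that, apart from two elementary symmetries, the answer is all of them.

**A library inside one template.** Take the Cartesian product of finitely many prototypes, and charge a plan for every coordinate of the product that it uses. This charge can be written into the template's distance matrix. Under a large charge, every nearly optimal plan uses one coordinate, and it chooses the prototype nearest to the sample. The transport thus performs a nearest-neighbor search, and a linear head can read the outcome.

**Contributions.**

1. One template reproduces the best match over any finite library (Proposition 1, Corollary 1).
2. One template with a linear readout is universal, as is a difference of two squared distances (Theorem 1). The linear head approaches the invariant Bayes risk (Theorem 2).
3. We characterize exactly what the FGW Fréchet function determines, for arbitrary compact metric measure spaces of bounded diameter (Theorem 3). After normalization it determines the whole population (Corollary 2).
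4. The linear head remains universal for the unrolled transport of [1] when voxels have distinct feature vectors (Theorem 4).

## 2. Related work

### 2.1. Templates and linearized transport

The Gromov–Wasserstein distance is due to Mémoli [2] and its fused form to Vayer et al. [3]. Sturm [4] developed the geometry of the resulting space. Linear optimal transport [5] and linear Gromov–Wasserstein [6] use one reference to approximate pairwise distances. TFGW [7] passes distances to several learned templates through a nonlinear classifier. Chen et al. [8] prove universality for Wasserstein distances to many prototypes, each followed by a nonlinear activation. Our heads have no nonlinearity, and the number of templates stays at one or two at every accuracy.

### 2.2. Distances that determine distributions

Optimal matching scores are known to separate individual objects. Examples are ground-state energies of graphons [9] and max filters of group orbits [10]. Separation does not imply that expectations determine a law, as the Hilbert case shows. Lyons [11] obtains that stronger property from strong negative type. Our proof assumes no negative-type property of the distance between samples. The residual scale ambiguity in Theorem 3 is an analogue of zonoid equivalence [12].

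### 2.3. Dictatorship tests and product spaces

The product template borrows the idea of the long code [13]. Lemma 3 is a qualitative metric counterpart of the Friedgut–Kalai–Naor theorem [14]. It uses Enflo's quadrilateral inequality [15] and exchangeable arrays in the manner of Aldous [16]. The spaces on which the test fails are the sum-metric products studied by Evans and Molchanov [17]. For Theorem 3 we handle these by making the template cut a small hole in the sample.

## 3. Method

### 3.1. Samples as unaligned measures

Positions lie in a space $Z$ with a symmetric dissimilarity $c:Z\times Z\to[0,1]$ that vanishes on the diagonal. We assume that $c$ is either a metric or of *strictly negative type*. The latter means that $\sum_{i,j}v_iv_jc(p_i,p_j)<0$ for distinct points and nonzero $v$ with $\sum_iv_i=0$. In both cases $\sqrt c$ is a metric [18], and we take $Z$ complete and separable for it.

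There are two main examples.

- For *lesions*, $Z$ is a Euclidean ball and $c=\kappa(\|p-p'\|)$, with $\kappa$ linear or $\kappa(r)=1-e^{-r^2/\sigma^2}$. Both have strictly negative type [19].
- For general spaces, $Z$ is the Urysohn sphere, which contains every compact metric space of diameter at most one.

A *sample* is a probability measure $\mu$ on pairs $x=(p,f)$. Its positions have compact support with more than one point. Its feature $f\in\mathbb R^C$ is a measurable function of $p$, bounded by a fixed constant. Weighted point clouds and continuum images both qualify, and $f=0$ gives plain Gromov–Wasserstein transport.

Write $\bar f=\int f\,d\mu$ and $\bar c=\iint c\,d\mu\,d\mu$. Let $\mu^\circ$ be the same probability space with kernel $c^\circ=c/\bar c$ and features $f^\circ=(f-\bar f)/\bar c$.

Fix a *scale* $s$, meaning an invariant Borel functional that is homogeneous of degree one in $(c,f)$. Examples are the maximum of $c$ on the support, a multiple of $\bar c$, and the feature standard deviation. A sample is *normalized* if $\bar f=0$ and $s(\mu)=1$.

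### 3.2. Templates and transport

A *template* $\Theta=(g,D)$ has $K$ equally weighted atoms, features $g_k\in\mathbb R^C$, and structure $D_{kl}=\kappa(\|L_k-L_l\|)$ with $L_k\in\mathbb R^K$. We require that $\kappa(0)=0$ and that $\kappa$ be $C^1$ near some $r_0>0$, with $\kappa_0=\kappa(r_0)>0$ and $\kappa'(r_0)\ne0$. For general spaces take $\kappa(r)=r$.

As a device in the proofs, a *signed template* allows any real symmetric $D$. It is *centered* if its features average to zero.

A plan $\pi$ is a family of probability measures $\mu_k$ with $\operatorname{avg}_k\mu_k=\mu$. Fix $\alpha\in(0,1)$. Draw $k$ uniformly and $x\sim\mu_k$, and let tildes denote an independent copy. Set

$$\operatorname{cost}(\pi)=(1-\alpha)\,\mathbb E\|f-g_k\|^2+\alpha\,\mathbb E\big(c(p,\tilde p)-D_{k\tilde k}\big)^2,\qquad \mathsf d(\mu,\Theta)^2=\min_\pi\operatorname{cost}(\pi).$$

A plan is *$\tau$-optimal* if its cost is within $\tau$ of the minimum. The entropic objective of [1] adds, up to a constant, $\varepsilon$ times the mutual information of $x$ and $k$. Its minimizers are therefore $(\varepsilon\log K)$-optimal.

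### 3.3. Linear readouts

The barycentric features and inter-atom geometry of [1] are

$$z_k=\int f\,d\mu_k,\qquad \Gamma_{kl}=\iint c\,d\mu_k\,d\mu_l.$$

We use a *barycentric head* $\sum_k\beta_k\cdot z_k$ or one *geometry probe* $a^\top\Gamma b$. Expanding the squares gives

$$\operatorname{cost}(\pi)=\|\mu\|^2+\|\Theta\|^2-2S_\Theta(\pi),\qquad S_\Theta(\pi)=(1-\alpha)\operatorname{avg}_k g_k\cdot z_k+\alpha\operatorname{avg}_{k,l}D_{kl}\Gamma_{kl}.\tag{1}$$

Here $\|\mu\|^2=(1-\alpha)\int\|f\|^2d\mu+\alpha\iint c^2d\mu\,d\mu$, and likewise for $\Theta$. We call $S_\Theta$ the *score* and put $h_\Theta(\mu)=\max_\pi S_\Theta(\pi)$. Every linear function of $(z,\Gamma)$ is the score of a signed template.

### 3.4. The product template

A *library* is a list of centered signed templates $\Theta_1,\dots,\Theta_R$. Let $\bar D_r$ be the mean entry of $D_r$, and let $\tilde\Theta_r$ have structure $D_r-\bar D_r$. Split each atom of $\Theta_r$ into $N$ copies to obtain a set $T_r$. The new atoms are the points $\omega$ of $T_1\times\dots\times T_R$. A plan $\pi$ on this product has marginal plans $\pi_r$ on the $T_r$.

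For $A\subseteq\{1,\dots,R\}$, let $\omega^A$ be a uniform $\omega$ with the coordinates in $A$ resampled. Define the *influences* and the *defect* by

$$I_A=\mathbb E\,\Gamma_{\omega,\omega^A},\qquad \Delta(\pi)=\sum_rI_r-\bar c.$$

The product template $\Theta(\Lambda,N)$ is the signed template with score

$$S(\pi)=\sum_r\big[S_{\tilde\Theta_r}(\pi_r)+\alpha\bar D_rI_r\big]-\Lambda\,\Delta(\pi).\tag{2}$$

This is linear in $(z,\Gamma)$ because $\bar c=\operatorname{avg}\Gamma$.

## 4. Theoretical guarantees

This section summarizes the results. Formal statements and proofs follow in Appendix A.

Every signed template can be imitated by a genuine one (Lemma 2). On a product template the defect is nonnegative, and a small defect leaves only one influential coordinate unless the sample is itself a product (Lemma 3). Lesions are never products. Hence (2) computes the best score in the library (Proposition 1).

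On a compact family of normalized lesions, any continuous invariant $F$ then has uniform approximations

$$F(\mu)\approx a^\top\Gamma b\qquad\text{and}\qquad F(\mu)\approx t_0+t_1\big[\mathsf d(\mu,\Theta)^2-\mathsf d(\mu,\Theta')^2\big]$$

(Theorem 1). The first holds for every nearly optimal plan, so it needs no uniqueness and covers small entropic regularization. A barycentric head can replace the probe when features are nonconstant. For standardized features it converges in mean square to the best invariant predictor (Theorem 2).

The Fréchet function $\Theta\mapsto\mathbb E\,\mathsf d(\mu,\Theta)^2$ determines exactly three things: $\mathbb E\|\mu\|^2$, $\mathbb E\bar f$, and the $\bar c$-weighted law of $\mu^\circ$ (Theorem 3). Product spaces are included in this result. In particular, a response uncorrelated with all squared template distances is mean-independent of the normalized sample's congruence class (Corollary 2).

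Some normalization is unavoidable. Adding a vector to all features, or multiplying $(c,f)$ by a positive constant, leaves the optimal plans unchanged. A linear readout therefore varies affinely under these operations, and cannot represent $\|\bar f\|^2$.

## 5. Discussion

**Positioning.** Multiple templates and nonlinear heads may economize on atoms, but on normalized lesions they add no expressive power. The results also limit what accuracy says about interpretation. Our templates predict almost optimally, although each atom combines pieces of many unrelated lesions. When $K$ is unrestricted, good prediction does not imply that atoms represent tissue types.

**Caveats and limitations.** These are approximation and identifiability theorems, without rates. The product template is exponentially large in the library size, and we give no efficient way to find its optimal plan. Theorem 4 concerns a tractable iteration, but lets its size, depth and regularization depend on the accuracy. The single-template statements exclude product spaces. The squared Euclidean kernel is neither a metric nor of strictly negative type, and is not covered.

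## 6. Conclusion

The optimization inside Gromov–Wasserstein transport supplies all the nonlinearity that an invariant predictor needs. After centering and scaling, one template suffices for prediction, two suffice for approximation by distances, and the Fréchet function identifies the population. The smallest template achieving a given accuracy remains to be determined.

## Appendix A. Full proofs

### A.1. Setup and notation

Minimizing over couplings defines $\mathsf d$ between any probability spaces carrying bounded kernels and features. By gluing couplings, it is a pseudometric. Samples at distance zero are *congruent*: a $c$-preserving bijection matches their masses and features [2, 3]. For lesions this bijection is a Euclidean isometry. A function is *invariant* if it is constant on congruence classes.

Compactness and continuity refer to weak convergence of samples. Since $c$ and $f$ are bounded and continuous on pairs $(p,f)$, weak convergence implies $\mathsf d$-convergence of both $\mu$ and $\mu^\circ$. By empirical approximation, each $\mu^\circ$ is a $\mathsf d$-limit of centered signed templates. Throughout, $\mathcal K$ denotes a compact family of samples. Populations are carried by Borel sets of samples, so they are inner regular with respect to such families.

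**Definition 1 (Reducibility).** Let $e>0$. A sample is *$e$-reducible* if its position space is isomorphic to $(X_1\times X_2,\ c_1+c_2,\ \nu_1\otimes\nu_2)$, where each factor has mean dissimilarity at least $e$. It is *irreducible* if this fails for every $e>0$.

Both kinds of kernel satisfy the quadrilateral inequality

$$c(p_1,p_3)+c(p_2,p_4)\le c(p_1,p_2)+c(p_2,p_3)+c(p_3,p_4)+c(p_4,p_1).\tag{3}$$

For a metric, (3) is half the sum of four triangle inequalities, and equality forces equality in all four. For strictly negative type, use the coefficients $(1,-1,1,-1)$. Equality then forces $\{p_1,p_3\}=\{p_2,p_4\}$.

In either case, equality implies that opposite sides are equal and that each diagonal is the sum of two adjacent sides. A nontrivial product contains four distinct points attaining equality. Thus all samples are irreducible when $c$ has strictly negative type.

### A.2. Realizing signed templates

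**Lemma 1 (Refinement).** There are numbers $\zeta_N\to0$, depending only on $\mathcal K$, with the following property. If every atom is split into $N$ copies, then any plan of any $\mu\in\mathcal K$ has a refinement with $\operatorname{avg}_i\Gamma_{ii}\le\zeta_N$.

*Proof.* Fix $e>0$. By tightness, partition $Z$ into Borel sets $Z_0,\dots,Z_n$ such that $Z_0$ has mass at most $e$ under every $\mu\in\mathcal K$, and $c\le e$ within each other cell.

Write $\mu_k$ as a mixture of its normalized restrictions to the cells. Lay the mixing weights consecutively on $[0,1]$ and cut it into $N$ equal intervals. At most $n$ of the resulting pieces involve several cells. Over all $k$, the pieces inside $Z_0$ have total mass at most $e$. Hence $\operatorname{avg}_i\Gamma_{ii}\le2e+n/N$. ∎

**Lemma 2 (Realization).** Let $\Theta$ be a signed template with $K$ atoms. Let $M\ge\max|D|$ be sufficiently large, in terms of $\max|D|$ and $\kappa$ only. For each $N$, put $t=\kappa_0/(MKN)$. There is a template $\Theta'$ on the $KN$ split atoms such that, on any $\mathcal K$,

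$$h_{\Theta'}=\alpha\kappa_0\bar c+t\,(h_\Theta-e_N),\qquad 0\le e_N\le2M\zeta_N.$$

Merging copies in a $\tau$-optimal plan for $\Theta'$ gives a plan whose $\Theta$-score is within $\tau/(2t)+2M\zeta_N$ of the maximum.

*Proof.* Extend $g$ and $D$ to the copies. Set $g'=tg$, $D'_{ii}=0$, and $D'_{ij}=\kappa_0+tD_{ij}$ for $i\ne j$.

The distances $r_{ij}=\kappa^{-1}(D'_{ij})$ satisfy $r_{ij}^2=r_0^2+O(\max|D|/(MKN))$ off the diagonal. Put $r_{ii}=0$. For $\sum_iv_i=0$ and large $M$,

$$\sum_{i,j}v_iv_jr_{ij}^2\le\big(-r_0^2+O(\max|D|/M)\big)\|v\|^2\le0.$$

By Schoenberg's criterion [18], this inequality says that the $r_{ij}$ are Euclidean distances. So $\Theta'$ is a template. Its score is

$$S_{\Theta'}=\alpha\kappa_0\bar c+t\Big[S_\Theta-\alpha\operatorname{avg}_i\Big(M+\frac{D_{ii}}{KN}\Big)\Gamma_{ii}\Big].$$

The coefficients of $\Gamma_{ii}$ lie in $[0,2M]$. Refining an optimal plan by Lemma 1 gives both claims. ∎

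Two signed templates can be realized with the same $t$, by taking common values of $M$ and $KN$. If $\kappa$ is linear, then $\kappa_0$ is arbitrary and we may take $t=1$.

### A.3. Selecting one prototype

**Lemma 3 (Dictatorship).** Every plan on a finite product has $\Delta\ge0$. If no member of $\mathcal K$ is $e$-reducible, there is $\gamma\in(0,e]$, independent of the product, such that $\mu\in\mathcal K$ and $\Delta\le\gamma$ imply $I_r\le2e$ for all but at most one $r$.

*Proof.* Let $A,A'$ be disjoint. Using one independent copy for all resampling, draw points independently from the atoms $\omega,\omega^A,\omega^{A\cup A'},\omega^{A'}$. Taking expectations in (3) gives

$$I_{A\cup A'}\le I_A+I_{A'}.$$

Resampling every coordinate gives influence $\bar c$. Therefore $0\le I_A+I_{A^c}-\bar c\le\Delta$ for every nonempty proper $A$.

We claim that a sufficiently small defect forces $\min(I_A,I_{A^c})<e$. Otherwise there are samples $\mu_n\to\mu\in\mathcal K$, plans and sets $A$ with defects tending to zero and both influences at least $e$.

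For each $n$, draw independent uniform values $a_1,a_2,\dots$ of the coordinates in $A$, and $b_1,b_2,\dots$ of the other coordinates. Given these, draw positions $p_{ij}$ independently from the atoms $(a_i,b_j)$. The arrays are tight, so a subsequence converges in law. The limit array has these properties:

- Each entry has the position law of $\mu$.
- Its law is invariant under permutations of rows and of columns.
- Subarrays sharing neither a row nor a column are independent.
- Both $\mathbb Ec(p_{11},p_{21})$ and $\mathbb Ec(p_{11},p_{12})$ are at least $e$.
- Almost surely, every rectangle of entries attains equality in (3).

The last property gives, for all indices,

$$c(p_{ij},p_{i'j'})=c(p_{i1},p_{i'1})+c(p_{1j},p_{1j'}).\tag{4}$$

By de Finetti's theorem, the empirical measures of the first column and first row converge almost surely to measures $\nu_1,\nu_2$. For bounded continuous $\psi$, the average $\ell^{-2}\sum_{i,j\le\ell}\psi(p_{ij})$ has variance $O(1/\ell)$. So the double empirical measures converge almost surely along a subsequence to the position law of $\mu$.

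By (4), the map $(p_{i1},p_{1j})\mapsto p_{ij}$ extends to the product of the closures and turns the sum kernel into $c$. It sends the product of the two empirical measures to the double empirical measure. It therefore sends $\nu_1\otimes\nu_2$ to the position law of $\mu$.

The variables $c(p_{i1},p_{i'1})$ for two disjoint index pairs are independent, because (4) lets us read them in different columns. Their average thus converges in $L^2$ to their common mean. Hence $\nu_1$ has mean dissimilarity at least $e$, and so does $\nu_2$. This makes $\mu$ $e$-reducible, a contradiction that proves the claim.

Finally, suppose two influences $I_r,I_{r'}$ exceed $2e$. The claim with $A=\{r\}$ gives $I_{A^c}<e$, so $I_r>\bar c-e$. Then $\Delta>e\ge\gamma$. ∎

Define

$$\varpi_{\mathcal K}(e)=\sqrt{2e}+\sup\mathbb E\|f-f'\|,$$

where the supremum runs over couplings of a $\mu\in\mathcal K$ with itself that satisfy $\mathbb Ec(p,p')\le2e$. Then $\varpi_{\mathcal K}(e)\to0$ as $e\to0$. Indeed, any limiting coupling has $p=p'$, and hence $f=f'$.

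**Lemma 4 (Inactive coordinates).** Suppose $\mu\in\mathcal K$ and $I_r\le2e$, and write $\varpi=\varpi_{\mathcal K}(e)$. If $u$ on $T_r$ and $W$ on $T_r^2$ have mean zero, then

$$\|\mathbb E\,u(\omega_r)f\|\le\|u\|_\infty\varpi,\qquad \sup_q|\mathbb E\,u(\omega_r)c(p,q)|\le2\|u\|_\infty\varpi,\qquad |\mathbb E\,W(\omega_r,\tilde\omega_r)c(p,\tilde p)|\le4\|W\|_\infty\varpi.$$

*Proof.* Draw $x'$ from the atom $\omega^{\{r\}}$. It has law $\mu$, is independent of $\omega_r$, and satisfies $\mathbb Ec(p,p')=I_r$. Each expectation vanishes when $x$ is replaced by $x'$, in both copies for the last one. The replacement error is controlled by $\mathbb E\|f-f'\|$ and by $|c(p,q)-c(p',q)|\le2\sqrt{c(p,p')}$. ∎

**Proposition 1 (Library selection).** Fix a library and put $H=\max_rh_{\Theta_r}$. There is a constant $B$, depending only on the library, such that:

(i) For every sample, $-B-R\Lambda\le h_{\Theta(\Lambda,N)}\le B$ and $\liminf_Nh_{\Theta(\Lambda,N)}\ge H$.

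(ii) Suppose no member of $\mathcal K$ is $e$-reducible, where $e\le1$. For all large $\Lambda$, and then all large $N$,

$$|h_{\Theta(\Lambda,N)}-H|\le B\varpi_{\mathcal K}(e)\quad\text{on }\mathcal K.$$

Moreover, each plan with score within $e$ of the maximum has an *active* index $r^*$ such that

$$I_r\le2e\quad(r\ne r^*),\qquad S_{\Theta_{r^*}}(\pi_{r^*})\ge H-B\varpi_{\mathcal K}(e).$$

*Proof.* The sum of brackets in (2) is bounded independently of $\Lambda$ and $N$, and $0\le\Delta\le R$. This gives the first bounds in (i).

Refine an optimal plan for $\Theta_r$ by Lemma 1, and assign to $\omega$ the piece indexed by $\omega_r$. Then $I_r=\bar c$, all other influences are at most $\zeta_N$, and all other marginal plans are product couplings. Bracket $r$ equals $h_{\Theta_r}$, while $S_{\tilde\Theta_{r'}}(\pi_{r'})=0$ for $r'\ne r$. Thus

$$h_{\Theta(\Lambda,N)}\ge H-\Big(R\Lambda+\sum_r|\bar D_r|\Big)\zeta_N.$$

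Applied to a one-element family, this completes (i).

For (ii), take $N$ so large that this loss is at most $e$. A plan with score within $e$ of the maximum then has $S\ge H-2e$, so $\Delta=O(1/\Lambda)$. For large $\Lambda$, Lemma 3 supplies $r^*$, and $|I_{r^*}-\bar c|\le(2R+1)e$. By Lemma 4 the other brackets are $O(\varpi)$. Therefore

$$H-2e\le S(\pi)\le S_{\Theta_{r^*}}(\pi_{r^*})+O(\varpi)\le H+O(\varpi).$$

Since $e\le\varpi$, both conclusions follow. ∎

**Corollary 1 (Many templates in one).** Let $\kappa$ be linear. Let $\mathcal K$ consist of irreducible samples with $\bar f=0$ and a common value of $\bar c$. For any templates $P_1,\dots,P_R$ and $\delta>0$, there are a template $\Theta$ and a constant $t_0$ with

$$\big|\mathsf d(\mu,\Theta)^2-t_0-\min_r\mathsf d(\mu,P_r)^2\big|\le\delta\qquad(\mu\in\mathcal K).$$

*Proof.* Center the features of $P_r$, which does not change its score. Subtract $\|P_r\|^2/(2\alpha\bar c)$ from its structure matrix, using the original norm. For this library, (1) gives $2H=\|\mu\|^2-\min_r\mathsf d(\mu,P_r)^2$. Apply Proposition 1 and then Lemma 2 with $t=1$. ∎

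### A.4. Universality

Let $\varphi$ be bounded and uniformly $\mathsf d$-continuous on $\{\mu^\circ:\mu\in\mathcal K\}$, and fix $\theta>0$. Choose $\nu_1,\dots,\nu_R\in\mathcal K$ and centered signed templates $P_r=(g_r,D_r)$ with $\mathsf d(\nu_r^\circ,P_r)\le\theta$, such that every $\mu^\circ$ with $\mu\in\mathcal K$ is within $\theta$ of some $P_r$.

Put $\varphi_r=\varphi(\nu_r^\circ)$. For $\lambda\in\{0,\theta\}$, form $\Theta_r^\lambda$ by adding $(\lambda\varphi_r-\|P_r\|^2/2)/\alpha$ to every entry of $D_r$. By (1), for any sample and plan,

$$S_{\Theta_r^\lambda}(\pi)=\bar c\,\Big[\tfrac12\|\mu^\circ\|^2-\tfrac12\operatorname{cost}(\pi;\mu^\circ,P_r)+\lambda\varphi_r\Big].\tag{5}$$

Write $H^\lambda=\max_rh_{\Theta_r^\lambda}$.

**Lemma 5 (Difference of two libraries).** The function $(H^\theta-H^0)/\theta$ is bounded by $\|\varphi\|_\infty$ on all samples. As $\theta\to0$, it converges uniformly on $\mathcal K$ to $\bar c\,\varphi(\mu^\circ)$.

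*Proof.* Let $r$ and $r'$ attain $H^0$ and $H^\theta$. The quotient lies between $\bar c\varphi_r$ and $\bar c\varphi_{r'}$. For $\mu\in\mathcal K$, equation (5) shows that both prototypes have squared distance at most $\theta^2+4\theta\|\varphi\|_\infty$ from $\mu^\circ$. Uniform continuity finishes the proof. ∎

**Theorem 1 (Universality).** Let $\mathcal K$ be a compact family of normalized irreducible samples. Let $F:\mathcal K\to\mathbb R$ be continuous and invariant, and let $\delta>0$.

(i) There are a template, vectors $a,b$, and $\tau>0$ such that $|a^\top\Gamma b-F(\mu)|\le\delta$ for every $\mu\in\mathcal K$ and every $\tau$-optimal plan. If no member of $\mathcal K$ has constant features, the same holds with a barycentric head in place of the probe.

(ii) There are templates $\Theta,\Theta'$ and constants $t_0,t_1$ such that

$$\sup_{\mu\in\mathcal K}\Big|t_0+t_1\big[\mathsf d(\mu,\Theta)^2-\mathsf d(\mu,\Theta')^2\big]-F(\mu)\Big|\le\delta.$$

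*Proof.* By compactness, $\bar c$ is bounded away from zero. By normalization, the class of $\mu^\circ$ determines that of $\mu$. Hence $F=\bar c\,\varphi(\mu^\circ)$ for some $\varphi$, which is uniformly continuous by compactness.

(ii) Choose $\theta$ by Lemma 5. Approximate $H^0$ and $H^\theta$ by Proposition 1, with errors small compared with $\theta\delta$. Realize both product templates by Lemma 2, with a common $t$ and equally small errors $e_N$. In the difference of squared distances, the terms $\|\mu\|^2$ and $\alpha\kappa_0\bar c$ cancel. Take $t_1=1/(2t\theta)$.

(i) Apply Proposition 1 to the library $(\Theta_r^0)$, choosing $e$ after the library. For small $e$, equation (5) shows that the active index $r=r^*$ satisfies $\operatorname{cost}(\pi_r;\mu^\circ,P_r)\le4\theta^2$. Under this plan,

$$\|c^\circ-D_r\|_{L^2}\le\frac{2\theta}{\sqrt\alpha},\qquad \|f^\circ-g_r\|_{L^2}\le\frac{2\theta}{\sqrt{1-\alpha}},\qquad \mathsf d(\mu^\circ,\nu_r^\circ)\le3\theta.\tag{6}$$

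Consider the norm of the bilinear form with kernel $c^\circ$ on mean-zero $L^2$ functions. It is Lipschitz in $\mathsf d$, because operator norms are bounded by Hilbert–Schmidt norms. It is also positive. Otherwise $c(p,q)=w(p)+w(q)$ on the support, and the zero diagonal would force $c=0$. So this norm is bounded below on $\mathcal K$.

For small $\theta$ we can therefore choose mean-zero functions $u_r,v_r$ on the atoms of $P_r$ with

$$\operatorname{avg}_{k,l}u_r(k)D_r(k,l)v_r(l)=1,\qquad \|u_r\|_2\|v_r\|_2\le B_0,$$

where $B_0$ does not depend on $\theta$. Consider the probe

$$\operatorname{avg}_{\omega,\tilde\omega}\Big(\sum_r\varphi_ru_r(\omega_r)\Big)\Gamma_{\omega\tilde\omega}\Big(\sum_rv_r(\tilde\omega_r)\Big).$$

By Lemma 4, every term containing an inactive index tends to zero with $e$. By (6) and Cauchy–Schwarz, the remaining term is $\bar c\,\varphi_{r^*}(1+O(\theta))$. This tends to $F(\mu)$ uniformly as $\theta\to0$.

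If features are nonconstant throughout $\mathcal K$, then $\|g_r\|_2$ is bounded below for small $\theta$. The same argument applies to

$$\sum_r\frac{\varphi_r}{\|g_r\|_2^2}\operatorname{avg}_\omega g_r(\omega_r)\cdot z_\omega.\tag{7}$$

Finally, realize the product template by Lemma 2, choosing its splitting number and $\tau$ so that merged plans lose at most $e$ in score. Spread the head coefficients evenly over the copies. ∎

**Theorem 2 (Invariant Bayes risk).** Let $\mu$ be a random irreducible sample with $\bar f=0$ and $\int\|f\|^2d\mu=1$. Let $\mathbb EY^2<\infty$, and let $m(\mu)$ be the conditional mean of $Y$ given the congruence class of $\mu$. For each $\delta>0$, there are a template, a barycentric head and $\tau>0$ with

$$\mathbb E\sup_{\pi\ \tau\text{-optimal}}\Big(\sum_k\beta_k\cdot z_k-m(\mu)\Big)^2\le\delta.$$

*Proof.* Approximate $m$ in $L^2$ by a bounded $\mathsf d$-Lipschitz function $F$. Choose a compact family $\mathcal K_1$ of such samples with $(1+\|F\|_\infty)^2\,\mathbb P(\mathcal K_1^c)$ small. Construct the library and the head (7) for $\mathcal K_1$.

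For small $\theta$ we have $\|g_r\|_2\ge1/(2\bar c(\nu_r))$. Each term of (7) is then at most $2\|F\|_\infty$ in absolute value, for every standardized sample and every plan.

With $R$ now fixed, choose a compact $\mathcal K_2\supseteq\mathcal K_1$ with $R^2\|F\|_\infty^2\,\mathbb P(\mathcal K_2^c)$ small. Apply Proposition 1 and Lemma 2 on $\mathcal K_2$. On $\mathcal K_1$ the head is close to $F$. On $\mathcal K_2$ only one term is active, so the head is bounded by $2\|F\|_\infty+1$. Elsewhere it is bounded by $2R\|F\|_\infty$. Adding the three errors proves the result. ∎

### A.5. Identifiability of populations

To include reducible samples, we let part of the template remove a small piece. For $0<\eta\le1/2$, consider the measures $\nu\le\mu$ of mass $\eta$ that minimize $\iint c\,d\nu\,d\nu$. Let $\mathcal K_\eta(\mu)$ be the compact set of remainders $(\mu-\nu)/(1-\eta)$. A remainder may be a single point when $\eta$ is large. Lemmas 1, 3 and 4 and Proposition 1 apply unchanged in that case.

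**Lemma 6 (A small hole destroys a product).** For every sample $\mu$ and every $e>0$, no member of $\mathcal K_\eta(\mu)$ is $e$-reducible once $\eta>0$ is small enough.

*Proof.* We may assume that $c$ is a metric and ignore features. Let $X$ be the support of $\mu$.

First we show that the removed piece has small diameter. Fix $r>0$. For small $\eta$, every ball of radius $r$ centered in $X$ has mass above $\eta$. Put $V(p)=\eta^{-1}\int c(p,q)\,d\nu(q)$. Comparison with part of such a ball shows that the $\nu$-average of $V$ is at most $2r$. So $V(p_0)\le2r$ for some $p_0\in X$, and $|V-c(\cdot,p_0)|\le2r$.

Suppose $\nu$ charged points farther than $5r$ from $p_0$, where $V>3r$. Moving a little of that mass to unused mass within $r$ of $p_0$, where $V\le3r$, would lower the energy to first order. Hence $\nu$ lies in a ball of radius $5r$.

Now suppose that $e$-reducible remainders exist along a strictly decreasing sequence $\eta_n\to0$. After passing to a subsequence, all removed pieces lie in one closed set $U\subseteq X$ of diameter at most $e/20$.

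On each remainder, write $c=c_1+c_2$ for its product decomposition. Both summands are 1-Lipschitz in each argument, so extend them to $X^2$ with the same property. By Arzelà–Ascoli, there are two terms of the sequence whose summands $c_i,c_i'$ differ uniformly by at most $e/20$. Let $m,m'$ be their unnormalized remainders. These agree outside $U$ and have different total masses.

One of them, say $m$, has a support point $q\in U$. Both factors have diameter at least $e$. So there is $o\in\operatorname{supp}m$ with $c_1(o,q),c_2(o,q)\ge e/2$. All four functions $c_i(o,\cdot),c_i'(o,\cdot)$ are then at least $2e/5$ on $U$. In particular, $o$ lies in both supports. For either product structure, the two axes through $o$ avoid $U$, so they also lie in both supports.

For $p\in\operatorname{supp}m$, let $Q(p)$ be its projection onto the first axis through $o$, and put $u(p)=c_1'(o,Q(p))$. Symmetrically, put $u'(p)=c_1(o,Q'(p))$ on $\operatorname{supp}m'$. Each function depends only on the first coordinate of its own product. Each is continuous, vanishes at $o$, and exceeds $e/4$ on the part of its domain in $U$.

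Let $p$ belong to both supports. The point $Q=Q(p)$ lies between $o$ and $p$ for $c$, and therefore for both $c_1'$ and $c_2'$. Thus

$$c(Q,Q')=c_1'(Q,p)+c_2'(Q,o)=c_1'(o,p)+c_1(o,p)-2u(p).$$

By symmetry the same identity holds with $u'$, so $u(p)=u'(p)$. Define $v,v'$ in the same way from the second axes.

The sets $E_1=\{u<e/4\}$ and $E_2=\{v<e/4\}$ avoid $U$ and coincide with their primed versions. Their intersection has positive mass because it is a neighborhood of $o$ in the support. Independence of the coordinates gives

$$m(X)=\frac{m(E_1)m(E_2)}{m(E_1\cap E_2)}=\frac{m'(E_1)m'(E_2)}{m'(E_1\cap E_2)}=m'(X),$$

which is a contradiction. ∎

**Theorem 3 (The Fréchet function).** Let $\rho$ be a finite signed measure of total mass zero on samples, reducible or not. Then $\int\mathsf d(\mu,\Theta)^2d\rho=0$ for every template $\Theta$ if and only if

$$\int\|\mu\|^2d\rho=0,\qquad \int\bar f\,d\rho=0,\qquad \int\bar c\,\varphi(\mu^\circ)\,d\rho=0$$

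for every bounded $\mathsf d$-Lipschitz function $\varphi$.

*Proof.* The third condition says that $\bar c\,\rho$ pushes forward to zero on the classes of $\mu^\circ$. Sufficiency therefore follows from (1) and the identity

$$h_\Theta(\mu)=\bar c\,h_\Theta(\mu^\circ)+(1-\alpha)\,\bar f\cdot\operatorname{avg}_kg_k.$$

For necessity, one-atom templates give the first two conditions. Hence $\rho$ annihilates $h_\Theta$ for every template. We enlarge this class of functions in four steps.

*Signed templates.* Realize a signed template $\Theta$ and the zero signed template with the same $t$, and subtract the two identities of Lemma 2. The errors $e_N$ are bounded and tend to zero pointwise. So $\rho$ annihilates $h_\Theta$.

*Remainders.* For rational $\eta$, reserve a fraction $\eta$ of the atoms as a sink, and place a split copy of $\Theta$ on the others. Let $S_1$ be minus the average of $\Gamma$ over pairs of sink atoms. Let $S_2$ be the $\Theta$-score on the remaining atoms. Since the set of plans is compact,

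$$\max(\lambda S_1+S_2)-\lambda\max S_1\ \longrightarrow\ h^\eta_\Theta(\mu):=\max_{m\in\mathcal K_\eta(\mu)}h_\Theta(m)$$

boundedly as $\lambda\to\infty$. Both maxima on the left come from signed templates. Thus $\rho$ annihilates $h^\eta_\Theta$.

*Libraries.* Fix a library with maximum $H$, and let $\mathcal E=|h^\eta_{\Theta(\Lambda,N)}-H|$. Then $|\int H\,d\rho|\le\int\mathcal E\,d|\rho|$.

A self-coupling of a remainder extends to a self-coupling of $\mu$ by placing the removed mass on the diagonal. So $\varpi_{\mathcal K_\eta(\mu)}\le2\varpi_{\{\mu\}}$. Also, the remainders converge to $\mu$ in total variation as $\eta\to0$. Lemma 6 and Proposition 1(ii) now give, for every $\mu$ and $e\in(0,1]$,

$$\limsup_{\eta\to0}\ \limsup_{\Lambda\to\infty}\ \limsup_{N\to\infty}\ \mathcal E(\mu)\le2B\varpi_{\{\mu\}}(e).$$

The left side is therefore zero. By Proposition 1(i), $\mathcal E$ is bounded for fixed $\Lambda$, and $\limsup_N\mathcal E$ is bounded independently of $\Lambda$ and $\eta$. Three applications of the reverse Fatou lemma, along sequences, give $\int H\,d\rho=0$.

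*Test functions.* Thus $\rho$ annihilates the quotient in Lemma 5. That quotient is bounded by $\|\varphi\|_\infty$ and approximates $\bar c\,\varphi(\mu^\circ)$ on any chosen compact family. Inner regularity of $|\rho|$ gives the third condition. ∎

**Corollary 2 (Normalized populations).** For normalized samples, reducible or not:

(i) Two populations with the same function $\Theta\mapsto\mathbb E\,\mathsf d(\mu,\Theta)^2$ have the same law on congruence classes.

(ii) For integrable $Y$, the covariance $\operatorname{Cov}(Y,\mathsf d(\mu,\Theta)^2)$ vanishes for all $\Theta$ if and only if the conditional mean of $Y$ given the congruence class is constant.

(iii) On any compact family, the constants and the functions $\mathsf d(\cdot,\Theta)^2$ span a dense subspace of the continuous invariant functions.

*Proof.* For a normalized sample, $\bar c=1/s(\mu^\circ)$. Both $\bar c$ and the class of $\mu$ are therefore Borel functions of the class of $\mu^\circ$. By Theorem 3, an annihilating $\rho$ pushes forward to zero on congruence classes.

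For (i), take the difference of the two laws. For (ii), take $\rho(\cdot)=\mathbb E[(Y-\mathbb EY)\mathbf 1_{\mu\in\cdot}]$. Part (iii) follows from the Hahn–Banach theorem. ∎

### A.6. The unrolled estimator

The unrolled transport of [1] starts from the product plan. Each outer step linearizes the structure cost at the current plan and performs $J$ Sinkhorn updates. Each update scales rows and then columns, and the scalings start from constants.

On a cloud, write $\mathbb E$ for the weighted mean, $P=\mathrm{Id}-\mathbb E$, and $(\mathcal Ct)(x)=\int c(p,p')t(x')\,d\mu(x')$. Let $t_k=d\mu_k/d\mu$ be the current column densities. Up to row and column factors, the next Sinkhorn kernel is $e^{\psi_k(x)}$, where

$$\psi_k=\frac2\varepsilon\Big[(1-\alpha)\,g_k\cdot f+\alpha\operatorname{avg}_lD_{kl}\,\mathcal Ct_l\Big].\tag{8}$$

**Theorem 4 (Unrolled universality).** Let $c$ have strictly negative type, and let $J\ge2$. Let $\mathcal K$ be a compact set of labeled $m$-point clouds, $m\ge2$, with positive weights, distinct positions, distinct feature vectors and $\bar f=0$. Every continuous invariant $F$ is uniformly approximated on $\mathcal K$ by a barycentric head of the unrolled transport, for a suitable template, depth and $\varepsilon>0$.

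*Proof.* Put $t_\phi=e^\phi/\mathbb Ee^\phi$. A *program* is a sequence

$$\phi_0=0,\qquad \phi_k=\theta_k\cdot f+\sum_{l<k}w_{kl}\,\mathcal Ct_{\phi_l}\quad(1\le k\le n),$$

with constant coefficients. We first show that a template can run any program.

*Simulation.* Use blocks of $K_k=Q^{n-k}$ atoms for $0\le k\le n$, where $Q$ is a large integer. Put $K=\sum_kK_k$, $\sigma=Q^{-1/4}$ and $\varepsilon=2\alpha\kappa_0/(\sigma K)$. Give block $k$ the feature $\varepsilon\theta_k/(2(1-\alpha))$, with $\theta_0=0$.

Set $D=\kappa_0$ between distinct atoms of one block, and $D=\kappa_0(1+w_{kl}/(\sigma K_l))$ between blocks $l<k$. The entrywise absolute value of this perturbation of a simplex has operator norm $O(Q^{-1/4})$. So it defines a template, as in Lemma 2.

Atoms in a block have equal columns. After removing a term independent of $k$, equation (8) becomes

$$\psi_k=\theta_k\cdot f+\sum_{l<k}w_{kl}\,\mathcal Ct_l+O(Q^{-1/4}).$$

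These exponents are bounded because $0\le\mathcal Ct_l\le1$. Once the row and column factors are absorbed, the first Sinkhorn update leaves column scalings with bounded ratios. Block 0 contains a fraction $1-O(1/Q)$ of the atoms, and $\psi_0=o(1)$. Every later row scaling is thus proportional to the sample weights, up to a factor $1+o(1)$.

The resulting densities are $t_{\psi_k}+o(1)$. By induction, $n$ outer steps give $t_k\to t_{\phi_k}$ uniformly as $Q\to\infty$. So the features $\mathbb E[ft_{\phi_k}]$ are available to the head.

*Products.* Let $\mathcal L$ be the uniform closure of the functions $P\phi_k$ over all programs, regarded as functions of a cloud and one of its points. Concatenating programs shows that $\mathcal L$ is a linear space. It contains each feature coordinate $f_j$, and it contains $P\mathcal Ct_\phi$ whenever $\phi\in\mathcal L$.

For $\phi,\chi\in\mathcal L$, derivatives of $t_{s\phi+s'\chi}$ at zero include

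$$\phi,\qquad P(\phi\chi),\qquad W=P(\phi^2\chi)-\mathbb E[\phi^2]\chi-2\mathbb E[\phi\chi]\phi.$$

By finite differences, each such $v$ satisfies $\mathcal Av\in\mathcal L$, where $\mathcal A=-P\mathcal C$. In particular, $\mathcal A$ preserves $\mathcal L$.

On mean-zero functions, $\mathcal A$ is self-adjoint. By strict negative type and compactness, its spectrum lies in $[s_0,1]$ for some $s_0>0$. Hence $v=\sum_{i\ge0}(\mathrm{Id}-\mathcal A)^i\mathcal Av$ belongs to $\mathcal L$. So $\mathcal L$ is closed under $\phi*\chi=P(\phi\chi)$, and it contains

$$\mathbb E[\phi^2]\,\chi=(\phi*\chi)*\phi-\tfrac12(\phi*\phi)*\chi-\tfrac12W.$$

*Separation.* Let $\mathcal M$ be the set of continuous invariant functions $a$ with $a\mathcal L\subseteq\mathcal L$. It is a closed unital algebra. By polarization it contains $\mathbb E[\phi\chi]$ for all $\phi,\chi\in\mathcal L$.

For a polynomial $q$ in the features,

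$$P(qf_j)=(Pq)*f_j+\mathbb E[q]f_j,\qquad \mathbb E[qf_j]=\mathbb E[(Pq)f_j].$$

Induction on the degree gives $Pq\in\mathcal L$ and $\mathbb Eq\in\mathcal M$. Consequently $\mathbb E[(Pq)\,\mathcal A(Pq')]\in\mathcal M$ for all polynomials $q,q'$.

The moments determine the weighted set of feature vectors. Since these vectors are distinct, polynomials give all functions on the cloud. So $\mathcal A$ is determined, and with it $c$, whose diagonal is zero. Thus $\mathcal M$ separates congruence classes. By Stone–Weierstrass it contains $a=F/\mathbb E\|f\|^2$.

Finally, $af_j\in\mathcal L$, and

$$s^{-1}\sum_j\mathbb E\big[f_j\,t_{saf_j}\big]\longrightarrow F$$

uniformly as $s\to0$. Approximating these exponents by one program and simulating it proves the theorem. ∎
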